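# Simulation-Based Inference for Arbitrary Adaptive Designs: A Triple Logarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

After a bandit experiment with horizon $T$, an interval that is valid under every sampling rule may need radius $\sqrt{2\log\log T/N}$ for an arm pulled $N$ times. Simulation-based inference tries to do better by using the rule that was actually run. We determine how much this knowledge is worth when the rule is arbitrary. Our interval reruns the design at most $\log_2T$ times on slightly tilted copies of the recorded rewards, counts the reruns that fail, and corrects for that many looks at the data. It has finite-sample coverage under every design, provided that the target arm is Gaussian or bounded and the other arms are Gaussian or finitely supported. For every $K$-armed design, $\sqrt N$ times its radius, averaged over the target mean, is at most
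$$(1+o(1))\sqrt{2\log\min\{K\log\log T,\ \log T\}}.$$
For fixed $K$, the double logarithm thus becomes a triple logarithm. For $K\ge4$ Gaussian arms we prove a matching lower bound and find the exact minimax constant. The double logarithm returns if the design is unknown, if the average is replaced by a maximum, or if the other arms are unrestricted.

## 1 Introduction

In an adaptive experiment, the number of observations on an arm depends on the rewards seen so far. The usual Wald interval can then undercover, because the design may stop sampling an arm just when its sample mean is far from the truth.

There are two standard remedies. One restricts the design so that a suitable estimator is asymptotically normal. The other uses an anytime valid interval, which allows every design. It guards against a stop at each of the $\log_2T$ dyadic sample sizes, and this correction for $\log T$ looks costs a factor $\sqrt{2\log\log T}$ in length.

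Cho, Bibaut and Kallus [3] point out that the analyst usually knows the design, so guarding against all designs should be wasteful. They simulate the experiment with optimistic values for the other arms, and prove pointwise asymptotic validity for three families of designs. They name the lack of a general theory as a key limitation. The obstacle is that the behavior of a design depends on arms that may have been sampled very little. This leaves a basic question. Does knowing the design permit shorter valid intervals *whatever the design is*, and if so, how much shorter?

**Contributions.** We answer this question in terms of
$$L^*=\min\{K\log\log T,\ \log T\}.$$

1. We construct an interval by *tilted replay*. It treats the design as a black box and needs no grid over null values or nuisances. It has finite-sample coverage for every design and every $K$ (Theorem 1).
2. Under every design, it corrects for only about $L^*$ looks, on average over the target mean. This holds at every value of the other arms (Theorem 2). No positivity, stability or monotonicity is assumed.
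3. For $K\ge4$ Gaussian arms, the minimax average of $\sqrt N\times\text{length}$ at level $\alpha$ is $(2(1-\alpha)+o(1))\sqrt{2\log L^*}$. If the design is unknown, the same formula holds with $\log T$ in place of $L^*$ (Theorem 3).
4. The average over the target mean and a restriction on the other arms are both necessary (Theorem 4).

For a fixed number of arms, knowing the design therefore shrinks the multiplicity correction exponentially. In general it cannot remove it.

**Outline.** Section 2 gives the model and the length criterion. Section 3 presents the interval and its guarantees. Section 4 states the lower bounds. All proofs are in Appendix A.

### 1.1 Related Works

**Asymptotic Normality and Exact Tests.** Normal limits are available under exploration conditions [6] or stability of the pull counts [8]. Chen and Andrews [2] find optimal conditional procedures for batched designs. Nair and Janson [11] give randomization tests for known designs. These works do not bound length uniformly over designs. Woodroofe [19] studies coverage after sequential sampling on average over the parameter. We require coverage at every parameter and average only the length, as in Pratt [13].

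**Anytime Valid Inference.** Confidence sequences [7, 14] give radius of order $\sqrt{\log\log N/N}$ under every design. To our knowledge, this was the best guarantee for arbitrary $K$-armed designs, known or unknown. Duchi and Haque [5] show that the iterated logarithm is necessary for time-uniform estimation. Vovk and Wang [18, Theorem 6] deduce that it is necessary, on some data sequence, in adaptive experiments with a fixed horizon. Their procedures must be valid under all designs at once. Shin, Ramdas and Rinaldo [17] study a related penalty for the sample mean.

**Simulation and Replay.** The closest work is [3]. Praharaj et al. [12] use a fitted simulator for inference on the average reward of an algorithm. Meng, Chen and Gao [10] replay recorded rewards to compare algorithms. In selective inference, Markovic, Taylor and Taylor [9] rerun a black box on perturbed data, and Zrnic and Fithian [20] correct only for selections that were plausible. Our count of looks is in the same spirit. Russo and Zou [15] bound selection bias by the square root of an entropy. An entropy also drives our analysis, but only its logarithm enters the radius. We borrow the normal mixture of Robbins [14], the idea of sample amplification [1], and secret sharing [16].

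## 2 Notation and Set-up

There are $K\ge2$ arms with reward distributions $P_1,\dots,P_K$ and means $\mu_1,\dots,\mu_K$. In round $t\le T$, a design $\pi$ draws an arm from a distribution $\pi_t(H_{t-1})$, where $H_{t-1}$ is the history of actions and rewards. Arm $a$ is pulled $N_a$ times in total. The target is $\theta=\mu_1$, and we write $N=N_1$. We take $T\ge16$ and put $L=\lfloor\log_2T\rfloor+1$.

We generate the action in round $t$ by inverting the distribution function of $\pi_t(H_{t-1})$ at an independent uniform *seed*. The analyst may be assumed to know the seeds. If they were not logged, each can be drawn uniformly from the interval that produces the observed action, which gives the same joint law.

**Assumption 1 (Reward Distributions).** Arm 1 is either (G) $\mathcal N(\theta,1)$ or (B) an arbitrary distribution on $[-1,1]$. Every other arm is either $\mathcal N(\mu_a,1)$ or has at most $k$ support points. The analyst knows $k\ge1$ and which case applies to each arm.

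There is no assumption on the design.

For a distribution $P$, its *tilt* by $\lambda$ is $P^\lambda(dx)\propto e^{\lambda x}P(dx)$. Tilting $\mathcal N(\theta,1)$ gives $\mathcal N(\theta+\lambda,1)$. Tilting a Bernoulli distribution shifts its log-odds.

### 2.1 Problem Statement

A confidence set $C$ is a measurable, possibly randomized map from histories to subsets of $\mathbb R$. Its length $|C|$ is its Lebesgue measure. We fix $\alpha\in(0,1)$ and use the convention $0\cdot\infty=0$.

**Definition 1 (Honesty).** $C$ is *honest for $\pi$* if $\mathbb P(\theta\in C)\ge1-\alpha$ under $\pi$ for all arm distributions in the model.

**Definition 2 (Minimax Average Length).** In the model where every arm is $\mathcal N(\mu_a,1)$, let
$$\mathcal R(\pi,C)=\int_{[0,1]^K}\mathbb E_{\mu,\pi}\big[\sqrt N\,|C|\big]\,d\mu,$$
$$W_{\rm known}=\sup_\pi\ \inf_{C\text{ honest for }\pi}\mathcal R(\pi,C),\qquad W_{\rm blind}=\inf_{C\text{ honest for all }\pi}\ \sup_\pi\mathcal R(\pi,C).$$

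The factor $\sqrt N$ expresses length in Wald standard errors. The gap between $W_{\rm blind}$ and $W_{\rm known}$ measures the value of knowing the design.

**Remark 1 (Why average length?).** Coverage is never averaged. Length must be, because some designs force every honest interval to be long at a few exceptional means (Theorem 4(a)). Averaging alone does not help an analyst who lacks the design (Theorem 3).

## 3 Inference by Tilted Replay

Call $[2^j,2^{j+1})$ *epoch* $j$ of arm 1. For each epoch that the experiment passed through, we ask whether slightly different rewards could have ended the sampling of arm 1 there. One rerun per epoch is enough to decide what correction to make.

### 3.1 Pseudocode

Let $X_i$ be the $i$-th reward of arm 1. The method has an integer parameter $s\ge1$ and a padding fraction $\varepsilon\ge0$. Put
$$q=s+2,\qquad n_j=\lfloor2^{j-s}\rfloor,\qquad w(r)=\frac1{\log_2(r+1)}-\frac1{\log_2(r+2)}.$$
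The weights $w(r)$ decrease in $r$, and $\sum_{r\ge1}w(r)=1$.

> **Algorithm 1: Tilted Replay of Epoch $j$**
>
> 1. Draw $\lambda_j\sim\mathcal N(0,s2^{-j})$.
> 2. Form a sequence $X^{(j)}$ from the rewards of arm 1, leaving the first $n_j$ unchanged. In case (G), add $\lambda_j$ to each later reward. In case (B), keep each later reward $X_i$ with probability $e^{\lambda_jX_i-|\lambda_j|}$ and delete it otherwise.
> 3. If fewer than $2^{j+1}$ of the first $2^{j+2}$ rewards were kept, return $I_j=1$.
> 4. Rerun the design with the original seeds. Use $X^{(j)}$ for arm 1 and the padded records from Algorithm 2 for the other arms.
> 5. Return $I_j=0$ as soon as arm 1 is selected for the $2^{j+1}$-th time. Return $I_j=1$ if, before this, the experiment ends or requests a reward beyond a padded record.

> **Algorithm 2: Confidence Interval**
>
> 1. If $N=0$, return $\mathbb R$. Otherwise let $J=\lfloor\log_2N\rfloor$.
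> 2. For each $a\ge2$, pad the recorded rewards of arm $a$ with $\lfloor\varepsilon N_a\rfloor$ independent draws from $\hat P_a$. For a Gaussian arm, $\hat P_a$ is the unit-variance normal centered at the sample mean. Otherwise it is the empirical distribution.
> 3. Run Algorithm 1 with independent randomness for $0\le j\le J-q$. Set $\hat L=q+\sum_{j=0}^{J-q}I_j$.
> 4. Let $m=N-n_J$ and $\kappa=sm2^{-J}$. Let $\bar\theta$ be the mean of $X_{n_J+1},\dots,X_N$. Return the interval
> $$\hat C=\bar\theta\pm\sqrt{\frac{1+1/\kappa}{m}\left(2\log\frac{2}{\alpha\,w(\hat L)}+\log(1+\kappa)\right)}.\tag{1}$$

We say that replay $j$ *fails* if $I_j=1$, and call $\hat L$ the *number of looks*. Always $\hat L\le\max\{q,L\}$. Our default parameters are
$$\varepsilon=\frac{\alpha^2}{4KkL^3},\qquad s=\min\{r\ge1:\ 2^r\ge256\,r(\log L)^2\}.\tag{2}$$

### 3.2 Coverage under Every Design

**Example 1 (Explore-Then-Commit).** Let $4$ divide $T$. Alternate between two Gaussian arms for $T/2$ rounds, and then commit to the leader. Each record has at least $T/4$ entries. Each replay ends during exploration, since $2^{j+1}\le T/4$. So no replay fails and $\hat L=q$. This includes tied means, where plug-in simulation is inconsistent [3].

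In general a replay may leave the recorded data, and we cannot tell what the design would have done next. Step 5 then counts the replay as if arm 1 had been abandoned. This adapts the one-sided treatment of nuisances in [3], applying it to unseen rewards instead of unknown means. In this form it is safe for every design.

**Theorem 1 (Finite-Sample Coverage).** *Under Assumption 1, let $s\ge1$ and $0\le\varepsilon\le\alpha^2/(4KkL^3)$. Then $\hat C$ is honest for every design and all $K$ and $T$. If $\varepsilon=0$, arms $2,\dots,K$ may have arbitrary distributions.*

### 3.3 Length under Every Design

The main point is that no design can make many replays fail at a typical target mean.

**Theorem 2 (Number of Looks).** *Use the parameters (2). Fix any design and any $P,P_2,\dots,P_K$ satisfying Assumption 1. Let arm 1 have distribution $P^\eta$, with $\eta$ uniform on $[0,1]$. Then*
$$\mathbb E\hat L\le6e\,q\,\big(1+K\log(3L/\varepsilon)\big).\tag{3}$$
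*Consequently, for fixed $\alpha$ and $k$, as $T\to\infty$,*
$$\mathbb E\big[\sqrt N\,|\hat C|\big]\le\sqrt{\mathbb E\big[N|\hat C|^2\big]}\le(2+o(1))\sqrt{2\log L^*},\tag{4}$$
*uniformly over $K$, the design and the distributions.*

For $P=\mathcal N(0,1)$, the average is over $\theta\in[0,1]$. The algorithm does not use $P$ or the range of $\eta$.

The reason for (3) is as follows. On average over $\eta$, the tilted rewards are about as likely as the real ones. A failed replay thus marks a fork at which the experiment could have moved toward a different final allocation. Each fork uses a constant amount of the entropy of that allocation. Because of the padding, pull counts matter only up to a factor $1+\varepsilon$, so this entropy is at most $K\log(3L/\varepsilon)$.

**Remark 2 (Differences in Means).** Suppose that Assumption 1 holds with either of two arms as the target. Subtracting their intervals, each at level $\alpha/2$, gives an honest interval for the difference of their means. Its length is the sum of two lengths that each obey (4).

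## 4 Lower Bounds

**Theorem 3 (The Value of Knowing the Design).** *Fix $\alpha\in(0,1)$. As $T\to\infty$,*
$$W_{\rm known}=\big(2(1-\alpha)+o(1)\big)\sqrt{2\log L^*}\quad\text{uniformly over }K\ge4,$$
$$W_{\rm blind}=\big(2(1-\alpha)+o(1)\big)\sqrt{2\log\log T}\quad\text{uniformly over }K\ge2.$$
*In particular, $W_{\rm known}\sim2(1-\alpha)\sqrt{2\log\log\log T}$ for each fixed $K\ge4$.*

The factor $1-\alpha$ appears because a procedure may return the empty set with probability close to $\alpha$. Apart from this randomization, Algorithm 2 attains the constant. The lower bound applies to all confidence sets, including disconnected sets and those found by a full search over nuisances.

For $K\ge4$, the theorem also says exactly when simulation improves the order of the minimax length: $W_{\rm known}/W_{\rm blind}\to0$ if and only if $K=(\log T)^{o(1)}$.

The next result shows that the two qualifications in Theorem 2 are needed.

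**Theorem 4 (Where the Double Logarithm Returns).** *Let arm 1 be $\mathcal N(\theta,1)$.*

*(a) Let $K\ge2$ and $\alpha<1/2$. There is a design under which every honest interval satisfies, for any fixed other arms,*
$$\sup_{\theta\in[0,1]}\mathbb E_\theta\big[\sqrt N|C|\big]\ge\big(2(1-2\alpha)-o(1)\big)\sqrt{2\log\log T}.$$

*(b) Let $K\ge4$, and allow the other arms to have any distributions on $[-1,1]$. There is a design under which every honest set satisfies, for some fixed choice of those arms,*
$$\int_0^1\mathbb E_\theta\big[\sqrt N|C|\big]\,d\theta\ge\big(2(1-\alpha)-o(1)\big)\sqrt{2\log\log T}.$$

**Conclusion.** An analyst who does not know the design must correct for about $\log T$ looks. An analyst who can rerun it needs about $\min\{K\log\log T,\log T\}$ looks at a typical mean, and with four or more arms some designs require that many. One tilted replay per epoch suffices to reach this limit.

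## A Proofs

Give each arm an infinite i.i.d. *tape* of rewards, read in order. Let $X$ be the tape of arm 1, and let $Y$ consist of the other tapes and the seeds. For a sequence $x$, let $N(x)$ be the number of pulls of arm 1 when the design runs on $(x,Y)$. The event $\{N(x)=n\}$ depends only on $Y$ and $x_1,\dots,x_n$.

The *ideal algorithm* pads each record with the next entries of its true tape. It is used only in the analysis.

**Lemma 1 (Padding).** *The joint laws of the history and the outputs under the actual and ideal algorithms are within total variation distance $\sqrt{\varepsilon KkL}$. For $\varepsilon\le\alpha^2/(4KkL^3)$, this is at most $\alpha/(2L)$.*

*Proof.* Given the history, the seeds and $X$, the unread entries of the other tapes are independent with laws $P_a$. By the inequalities of Pinsker and Jensen, the distance is at most
$$\Big(\frac\varepsilon2\sum_{a\ge2}\mathbb E\big[N_a\,{\rm KL}(\hat P_a\|P_a)\big]\Big)^{1/2}.$$
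Let $\hat P_{a,n}$ be the estimate from the first $n$ entries. Then
$$\mathbb P\big(n\,{\rm KL}(\hat P_{a,n}\|P_a)>u\big)\le(n+1)^{k-1}e^{-u}.$$
For a Gaussian arm, this follows from $\mathbb P(|Z|>x)\le e^{-x^2/2}$ for standard normal $Z$. For finite support, there are at most $(n+1)^{k-1}$ empirical distributions, and each has probability at most $e^{-n\,{\rm KL}}$ [4, Chapter 11]. A union bound over $n\le T$ and integration in $u$ give
$$\mathbb E\big[N_a\,{\rm KL}(\hat P_a\|P_a)\big]\le1+k\log(T+1)\le2kL.\qquad\blacksquare$$

For every $0\le j<L$, define $X^{(j)}$ by applying step 2 of Algorithm 1 to the infinite tape. Let $E_j$ be the event that step 3 does not return. The *randomness of replay $j$* consists of $\lambda_j$ and the uniform variables used for deletion. Define
$$\mathcal F_j=\sigma\big(Y,\ X_1,\dots,X_{n_j},\ \text{the randomness of replays }i\le j-q\big).$$
We use three facts.

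- **(F1)** Given $\mathcal F_j$ and $\lambda_j$, the entries of $X^{(j)}$ after position $n_j$ are i.i.d. from $P_1^{\lambda_j}$. In case (B), this is rejection sampling.
- **(F2)** Since $n_{j+q}=2^{j+2}$, the event $E_j$ is in $\mathcal F_{j+q}$. On $E_j$, the first $2^{j+1}$ entries of $X^{(j)}$ are $\mathcal F_{j+q}$-measurable.
- **(F3)** $\log\mathbb Ee^{\lambda X_1}\le\lambda\theta+\lambda^2/2$. In case (B), this is Hoeffding's lemma.

### A.1 Proof of Theorem 1

By Lemma 1, it suffices to show that the ideal algorithm errs with probability at most $\alpha/2$. When $\varepsilon=0$ the two algorithms coincide, and nothing below restricts the other arms.

Let $I_j^\circ$ be the indicator of $E_j^c\cup\{N(X^{(j)})<2^{j+1}\}$, and put
$$L_j^\circ=q+\sum_{i\le j-q}I_i^\circ.$$
By (F2), $L_j^\circ$ is $\mathcal F_j$-measurable. An ideal replay that returns $0$ agrees with the run on $(X^{(j)},Y)$ up to the $2^{j+1}$-th selection of arm 1. Hence $I_j^\circ\le I_j$ for $j\le J-q$, and $L_J^\circ\le\hat L$.

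On $\{J=j\}$, define
$$\Lambda_j=\int\exp\Big(\lambda\sum_{n_j<i\le N}(X_i-\theta)-\frac{(N-n_j)\lambda^2}2\Big)\,\mathcal N(0,s2^{-j})(d\lambda).$$
By (F3), the integrand is at most the likelihood ratio of $P_1^\lambda$ to $P_1$ for the entries $n_j+1,\dots,N$. Change measure on $\{N=n\}$ using (F1), and sum over $n$ in epoch $j$. This gives
$$\mathbb E\big[\Lambda_j\mathbf 1\{J=j\}\mid\mathcal F_j\big]\le\mathbb P\big(2^j\le N(X^{(j)})<2^{j+1}\mid\mathcal F_j\big)\le\mathbb E[I_j^\circ\mid\mathcal F_j].$$

If $j$ is the $r$-th index with $I_j^\circ=1$, then at least $r-q$ such indices are at most $j-q$. So $L_j^\circ\ge r$. Since $w$ decreases,
$$\mathbb E\big[\Lambda_J\,w(\hat L);\,N\ge1\big]\le\mathbb E\sum_jI_j^\circ\,w(L_j^\circ)\le\sum_{r\ge1}w(r)=1.$$

The Gaussian integral equals
$$\Lambda_J=(1+\kappa)^{-1/2}\exp\Big(\frac{\kappa\,m(\bar\theta-\theta)^2}{2(1+\kappa)}\Big).$$
By (1), $\theta\notin\hat C$ implies $\Lambda_Jw(\hat L)>2/\alpha$. Markov's inequality finishes the proof. ∎

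### A.2 Proof of Theorem 2

Let $\mathbb Q$ be the law under which $\eta$ has density $e^{-|\eta|}/2$. The uniform density on $[0,1]$ is at most $2e$ times this density. So (3) follows from
$$\mathbb E_{\mathbb Q}\hat L\le3q\big(1+K\log(3L/\varepsilon)\big).\tag{5}$$
We first consider the ideal algorithm. The $\sigma$-fields $\mathcal F_j$ do not include $\eta$, and (F1) and (F3) hold conditionally on $\eta$.

**Step 1: a tilted tape is about as likely as the real one.** Let $s\le j<L$ and $z=\sqrt{2\log L}\ge1$. Let $\theta_\eta$ be the mean of $P^\eta$. Define
$$G_j=\Big\{|\lambda_j|\le z\sqrt{s2^{-j}},\quad\Big|\sum_{i\le n_j}(X_i-\theta_\eta)\Big|\le z\sqrt{n_j}\Big\}.$$
Sub-Gaussian tail bounds give $\mathbb Q(G_j^c)\le3/L$. By (2), on $G_j$ we have $|\lambda_j|\sqrt{n_j}\le1/(8z)$.

Let $f_j$ be the density of $\eta$ given $\mathcal F_j$. By Bayes' rule and (F3), on $G_j$,
$$\log\frac{f_j(\eta+\lambda_j)}{f_j(\eta)}\ge-|\lambda_j|+\lambda_j\sum_{i\le n_j}(X_i-\theta_\eta)-\frac{n_j\lambda_j^2}2\ge-\frac18-\frac18-\frac1{128}>-\log2.$$
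Let $B$ be a set of tapes chosen measurably from $\mathcal F_j$. Let $p_B(\eta)$ be the probability of $B$ when $X_1,\dots,X_{n_j}$ is continued with i.i.d. draws from $P^\eta$. By (F1),
$$\mathbb Q\big(G_j,\ X^{(j)}\in B\mid\mathcal F_j\big)\le2\iint p_B(\eta+\lambda)f_j(\eta+\lambda)\,d\eta\ \mathcal N(0,s2^{-j})(d\lambda)=2\,\mathbb Q(X\in B\mid\mathcal F_j).\tag{6}$$

On $G_j$, each reward is kept with probability at least $e^{-1/4}>3/4$, independently given $X$ and $\lambda_j$. Hoeffding's inequality gives $\mathbb Q(G_j\cap E_j^c)\le\exp(-2^{j-1})$. Therefore
$$\sum_{s\le j<L}\mathbb Q(E_j^c)\le4.\tag{7}$$

**Step 2: a failed replay excludes the final allocation.** Put $\ell(0)=-1$ and $\ell(n)=\lfloor\log_{1+\varepsilon}n\rfloor$ for $n\ge1$. Set $J=-1$ if $N=0$. The rounded allocation
$$S=\big(J,\ell(N_2),\dots,\ell(N_K)\big)$$
takes at most $(3L/\varepsilon)^K$ values.

For a tape $x$, define a set $\mathcal S_j(x)$ of possible allocations $v$ as follows.

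- If $N(x)<2^{j+1}$, let $\mathcal S_j(x)=\{v:v_1\le j\}$.
- Otherwise, let $c_a$ count the pulls of arm $a$ before the $2^{j+1}$-th pull of arm 1 in the run on $(x,Y)$. Let $\mathcal S_j(x)=\{v:v_1>j,\ v_a\ge\ell(c_a)\text{ for all }a\ge2\}$.

This set depends only on $Y$ and the first $2^{j+1}$ entries of $x$. Always $S\in\mathcal S_j(X)$.

Suppose that $j\le J-q$, that $E_j$ holds, and that $I_j=1$. Then either $N(X^{(j)})<2^{j+1}$, or the run on $X^{(j)}$ has $c_a>(1+\varepsilon)N_a$ for some $a$. In the second case $\ell(c_a)>\ell(N_a)$. In both cases $S\notin\mathcal S_j(X^{(j)})$. With
$$F_j(v)=\mathbf 1\{E_j,\ v\notin\mathcal S_j(X^{(j)})\},$$
we obtain
$$\hat L\le q+s+\sum_{s\le j<L}\big(\mathbf 1\{E_j^c\}+F_j(S)\big).\tag{8}$$

**Step 3: each exclusion costs entropy.** Let $\gamma_j=\mathbb Q(G_j\mid\mathcal F_{j+q})$. For a fixed $v$, put
$$M_j(v)=\mathbf 1\{v\in\mathcal S_j(X)\}\big(1+\gamma_jF_j(v)/2\big).$$
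By (F2), this is $\mathcal F_{j+q}$-measurable. Apply (6) with $B=\{x:v\notin\mathcal S_j(x)\}$ to get
$$\mathbb E_{\mathbb Q}[M_j(v)\mid\mathcal F_j]\le\mathbb Q\big(v\in\mathcal S_j(X)\mid\mathcal F_j\big)+\tfrac12\,\mathbb Q\big(G_j,\ v\notin\mathcal S_j(X^{(j)})\mid\mathcal F_j\big)\le1.$$

Let $M(v)$ be the product of $M_j(v)$ over the indices $s\le j<L$ in one residue class modulo $q$. Successive conditioning gives $\mathbb E_{\mathbb Q}M(v)\le1$. With $p(v)=\mathbb Q(S=v)$,
$$\mathbb E_{\mathbb Q}[p(S)M(S)]\le\sum_vp(v)\,\mathbb E_{\mathbb Q}M(v)\le1.$$
By Jensen's inequality, $\mathbb E_{\mathbb Q}\log M(S)\le{\rm Ent}(S)$, the Shannon entropy of $S$.

At $v=S$, the leading indicator in every factor equals one. Also $\log(1+y/2)\ge y/3$ on $[0,1]$. Summing over the $q$ residue classes gives
$$\mathbb E_{\mathbb Q}\sum_{s\le j<L}\gamma_jF_j(S)\le3q\,{\rm Ent}(S).$$
Next, $F_j(S)\le\gamma_jF_j(S)+1-\gamma_j$, and $\mathbb E_{\mathbb Q}(1-\gamma_j)\le3/L$. With (7) and (8), the ideal algorithm satisfies
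$$\mathbb E_{\mathbb Q}\hat L\le q+s+7+3q\,{\rm Ent}(S).$$
Since $0\le\hat L-q\le L$, Lemma 1 shows that the actual algorithm adds at most $1$. Finally, $q+s+8\le3q$ because $s\ge8$, and ${\rm Ent}(S)\le K\log(3L/\varepsilon)$. This proves (5).

**Step 4: length.** We have $w(r)=\int_{r+1}^{r+2}\frac{\log2}{x\log^2x}\,dx$, so
$$\log(1/w(r))\le\log(r+2)+2\log\log(r+2)+1.$$
Also $m\ge(1-2^{-s})N$ and $s/2\le\kappa\le2s$. Thus
$$\frac{N|\hat C|^2}4\le\frac{1+2/s}{1-2^{-s}}\Big(2\log(\hat L+2)+4\log\log(\hat L+2)+\log(1+2s)+2\log\frac2\alpha+2\Big).$$
The right side is increasing and concave in $\hat L$.

By (2), $s\to\infty$ and $s=O(\log\log\log T)=O(\log L^*)$. If $K\le\log T$, then $\log(3L/\varepsilon)=O(\log\log T)$. For every $K$, we have $\hat L\le q+L$. Together with (3), these facts give $\mathbb E\hat L=O(L^*\log L^*)$. Jensen's inequality now yields (4). ∎

### A.3 A Stopping Game

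The lower bounds use a game in which an innocent stopping rule cannot be told apart from a rule that stops when the error has a prescribed size.

Let $R\to\infty$ be an integer. Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density and $\varphi=\varphi_1$. Let $c>0$ solve $\varphi(c)=c^3/R$, so that $c\sim\sqrt{2\log R}$. Put
$$D=\lceil R\log R\rceil,\qquad\sigma_i=R^{-2i},\qquad b=\lceil4c^3\rceil.$$
The *cells* of stage $i$ are the intervals on which $\lfloor c^2y/\sigma_i\rfloor$ is constant. The *label* of $y$ at stage $i$ is $g_i(y)=\lfloor c^2y/\sigma_i\rfloor\bmod b$.

Draw $\theta$ uniformly from $[0,1]$. At stage $i=1,\dots,D$, observe a fresh $V_i\sim\mathcal N(\theta,\sigma_i^2)$, and then possibly stop. Let $\tau$ be the stopping stage, with $\tau=\infty$ if there is none. The *transcript* is $\mathcal T=(\tau,V_1,\dots,V_{\tau\wedge D})$. We consider the following laws.

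- Under $\mathbb P_*$, each stage stops with probability $1/R$, independently of everything else.
- Under $\mathbb P_t$, for $|t|\le c$, stage $i$ stops with probability $\delta_t\mathbf 1\{g_i(V_i)=g_i(\theta+t\sigma_i)\}$. Here $\delta_t=c^2/(R\varphi(t))\le1/c$.

All $o(1)$ terms below are uniform in $t$.

**Lemma 2 (Indistinguishable Errors).** *Let $C$ be a possibly randomized function of $\mathcal T$. Suppose that $\mathbb P_t(\theta\in C)\ge1-\alpha-o(1)$ for all $|t|\le c$. Then*
$$\mathbb E_*\big[\min\{2c,\ |C|/\sigma_\tau\};\ \tau<\infty\big]\ge\big(2(1-\alpha)-o(1)\big)c.$$

*Proof.* We work on $\{\tau<\infty\}$, which has $\mathbb P_*$-probability at least $1-1/R$.

Under $\mathbb P_*$, draw $V'$ uniformly from the stage-$\tau$ cell containing $V_\tau$, and set $\theta_t=V'-t\sigma_\tau$. Under $\mathbb P_t$, draw $\theta^\circ\sim\mathcal N(V_\tau,\sigma_\tau^2)$. We compare $(\theta,\theta_t,\mathcal T)$ under $\mathbb P_*$ with $(\theta^\circ,\theta,\mathcal T)$ under $\mathbb P_t$.

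At a point $(y,y',i,v_1,\dots,v_i)$ in the support of the first law, the two densities are
$$\frac1R\Big(1-\frac1R\Big)^{i-1}\frac{c^2}{\sigma_i}\prod_{l\le i}\varphi_{\sigma_l}(v_l-y)$$
and
$$\mathbf 1_{[0,1]}(y')\,\delta_t(1-\delta_t)^{h(y')}\,\varphi_{\sigma_i}(y-v_i)\prod_{l\le i}\varphi_{\sigma_l}(v_l-y'),$$
where $h(y')=\#\{l<i:g_l(v_l)=g_l(y'+t\sigma_l)\}$. The ratio of the second to the first, evaluated under $\mathbb P_*$, is
$$\mathbf 1_{[0,1]}(\theta_t)\cdot\frac{\varphi((V_\tau-\theta_t)/\sigma_\tau)}{\varphi(t)}\cdot\prod_{l<\tau}\frac{\varphi_{\sigma_l}(V_l-\theta_t)}{\varphi_{\sigma_l}(V_l-\theta)}\cdot\frac{(1-\delta_t)^{h(\theta_t)}}{(1-1/R)^{\tau-1}}.\tag{9}$$
We show that each factor tends to one in probability. With probability $1-o(1)$,
$$|V_l-\theta|\le R^{1/4}\sigma_l\quad\text{for all }l\le D.\tag{10}$$
On this event, $|\theta_t-\theta|\le2R^{1/4}\sigma_\tau$ for large $R$.

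*First factor.* It equals one with probability $1-o(1)$, because $\theta$ is uniform and $\sigma_\tau\le R^{-2}$.

*Second factor.* Its argument is within $c^{-2}$ of $t$, so the factor is $e^{O(1/c)}$.

*Third factor.* Put $d_l=|\theta_t-\theta|/\sigma_l\le2R^{1/4-2(\tau-l)}$. The absolute value of the logarithm of the factor is at most
$$\sum_{l<\tau}\big(R^{1/4}d_l+d_l^2/2\big)=o(1).\tag{11}$$

*Fourth factor.* On (10), we have $h(\theta_t)=h(\theta)$ unless some $\theta+t\sigma_l$ lies within $2R^{1/4}\sigma_{l+1}$ of an endpoint of a stage-$l$ cell. That has probability $O(Dc^2R^{-7/4})=o(1)$.

Given $\theta$ and $\tau$, the count $h(\theta)$ is a sum of $\tau-1$ independent indicators. The cell containing $\theta+t\sigma_l$ has probability $(1+o(1))\varphi(t)/c^2$. Other cells with the same label are at distance at least $(3c-1)\sigma_l$ from $\theta$, so their total probability is $o(\varphi(c)/c^2)$. Each indicator therefore has mean $(1+o(1))/(R\delta_t)$.

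It follows that $\delta_th(\theta)$ has conditional mean $(1+o(1))(\tau-1)/R$ and conditional variance at most $2\delta_t\tau/R$. Now $\mathbb E_*[\tau/R;\tau<\infty]\le1$ and $\delta_t\le1/c$. Hence $\delta_th(\theta)-(\tau-1)/R\to0$ in probability, and both terms are bounded in probability. Taking logarithms shows that the fourth factor tends to one.

The overlap of the two laws is at least the expectation of the minimum of $1$ and (9). So their total variation distance is $o(1)$, and
$$\mathbb P_*(\tau<\infty,\ \theta_t\in C)\ge1-\alpha-o(1).$$
Integrate over $t\in[-c,c]$, and use $\int_{-c}^c\mathbf 1\{V'-t\sigma_\tau\in C\}\,dt\le\min\{2c,|C|/\sigma_\tau\}$. ∎

**From the game to an experiment.** In all designs below, stage $i$ includes a batch of $R^{4i}$ pulls of arm 1, with mean $V_i$. Given $V_i$, the law of the batch does not depend on $\theta$. After the game ends, all remaining rounds go to arm $K$. On $\{\tau<\infty\}$ we have $\sqrt N\ge1/\sigma_\tau$.

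Fix one Markov kernel $\mathcal K$ from transcripts to histories containing these batches. Say that an experiment *imitates* a law of the game if $(\theta,H_T)$ is within total variation $o(1)$ of $(\theta,\mathcal K(\mathcal T))$ under that law.

Suppose that $C$ covers $\theta$ with probability at least $1-\alpha$ in experiments imitating each $\mathbb P_t$. Apply Lemma 2 to $C\circ\mathcal K$. Since $\min\{2c,\sqrt N|C|\}$ is at most $2c$, any experiment imitating $\mathbb P_*$ has
$$\mathbb E\big[\sqrt N|C|\big]\ge\big(2(1-\alpha)-o(1)\big)\sqrt{2\log R}.\tag{12}$$

### A.4 Proof of Theorem 3

**Upper bounds.** Run Algorithm 2 at a fixed level $\alpha'<\alpha$. Independently, replace its output by the empty set with probability $(\alpha-\alpha')/(1-\alpha')$. The result is honest at level $\alpha$, and the expected length is multiplied by $(1-\alpha)/(1-\alpha')$. Apply (4) and then let $\alpha'\to0$. This bounds $W_{\rm known}$.

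For $W_{\rm blind}$, also replace $\hat L$ by $\max\{q,L\}$. The interval can only grow, and it no longer uses the design. Step 4 of Section A.2 gives the stated bound.

**Lower bound for an unknown design.** Take
$$R=\lfloor\log T/(\log\log T)^3\rfloor.\tag{13}$$
The game uses at most $2R^{4D}=T^{o(1)}$ pulls. The stopping rule of $\mathbb P_*$ is a design. For each fixed $\theta$ and $t$, so is the stopping rule of $\mathbb P_t$. Draw the other means independently and uniformly. The law of the history given the transcript is then the same under all of these designs. A set that is honest for all designs covers $\theta$ with probability at least $1-\alpha$ under each $\mathbb P_t$. So (12) applies, and $\log R\sim\log\log T$.

**Lower bound for a known design.** Now a single design must imitate all the laws. It will read its stopping decisions from the other means, in a way that reveals nothing about the decisions on paths not taken. Take
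$$R=\lfloor L^*/(\log L^*)^3\rfloor,\qquad d=\Big\lfloor\frac{\log\log T}{2\log b}\Big\rfloor.$$
For large $T$, we have $D\le2L^*/(\log L^*)^2$, $\log b=O(\log\log L^*)$ and $d\ge1$. Arms $2,\dots,K-1$ contain at least $K/5$ disjoint pairs, and $Kd/5\ge D$. Split the stages into consecutive groups of $d$, the last possibly shorter. Give each group its own pair of arms.

*The design.* Within a group, the labels $g_i(V_i)$ seen so far form a nonempty word of length at most $d$ over $\{0,\dots,b-1\}$. There are $M\le2b^d\le2\sqrt{\log T}$ such words. Rank them lexicographically, with prefixes first, in two ways. The rank $r(v)$ uses the usual order of the letters, and $r'(v)$ uses the reverse order. Two words that differ at some position are ranked oppositely. Hence
$$r(u)\le r(v)\ \text{ and }\ r'(u)\le r'(v)\quad\Longleftrightarrow\quad u\text{ is a prefix of }v,\tag{14}$$
where $u=v$ is allowed.

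Write $y[p]=\lfloor R^py\rfloor\bmod R$ for the $p$-th base-$R$ digit of $y$. If the pair has means $\mu$ and $\mu'$, define
$$\zeta_v=\big(\mu[5r(v)]+\mu'[5r'(v)]\big)\bmod R.$$
Call $\mathbf 1\{\zeta_v=0\}$ the *bit* of $v$.

At a stage whose current word is $v$, the design pulls the two arms $R^{10r(v)+4}$ and $R^{10r'(v)+4}$ times, respectively. It computes $\zeta_v$ with the two batch means in place of $\mu$ and $\mu'$. It stops the game if the result is zero. The game uses at most $2R^{4D}+2DR^{10M+4}=T^{o(1)}$ pulls.

*The priors.* Under the uniform prior on $[0,1]^K$, the bits are independent Bernoulli$(1/R)$ variables, independent of $\theta$.

Define another prior $\Pi_t$ as follows. Draw $\theta$ uniformly. Given $\theta$, draw the bits independently. The bit of a word belonging to stage $i$ is Bernoulli$(\delta_t)$ if its last letter is $g_i(\theta+t\sigma_i)$. All other bits are zero. Given the bits, draw $\mu_2,\dots,\mu_K$ from their conditional law under the uniform prior.

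Either summand of $\zeta_v$, taken alone, is uniform given the bit. So under every one of these priors, each single mean $\mu_a$ with $a\ge2$ is uniform and independent of $\theta$ and the bits.

*The digits are read correctly.* Consider the modified experiment that uses the true bits for its decisions. Each stage visits a new word. So $(\theta,\mathcal T)$ has exactly the law $\mathbb P_*$ under the uniform prior, and exactly $\mathbb P_t$ under $\Pi_t$.

The visited words are determined by the bits and the rewards of arm 1. They are therefore independent of any single other mean. A batch used to read digit $5r$ has standard error $R^{-5r-2}$, and the fractional part of $R^{5r}\mu$ is uniform. So the digit is misread with probability at most $R^{-2}$. The modified and actual experiments are within total variation $2D/R^2=o(1)$.

*The other bits stay hidden.* In the modified experiment, condition on $\theta$, the bits and the rewards of arm 1. Let $v$ be the last word visited in a group. The earlier words are its prefixes and have distinct smaller ranks. So the first arm of the pair is pulled at most $2R^{10r(v)+4}$ times.

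Truncate $\mu$ after digit $5r(v)+4$. This changes it by at most $R^{-5r(v)-4}$. A shift of $\Delta$ changes the law of $n$ unit-variance Gaussian observations by at most $\sqrt n|\Delta|/2$ in total variation. The truncation therefore costs at most $R^{-2}$. Truncate $\mu'$ after digit $5r'(v)+4$ in the same way. Over all groups, the cost is at most $2D/R^2=o(1)$.

By (14), the truncated means contain both summands of $\zeta_u$ only if $u$ is a prefix of $v$. The bits of those words are determined by the transcript. For any other word, at most one summand remains, and it is uniform whatever the bit is. Given the bits, the digit pairs of different words and all remaining digits are independent. Hence the conditional law of the truncated means depends only on the transcript. The mean of arm $K$ is independent and uniform throughout.

After these two changes, the history is generated from the transcript by one kernel, the same for every prior. So the design imitates $\mathbb P_*$ under the uniform prior and $\mathbb P_t$ under $\Pi_t$. An honest set covers $\theta$ with probability at least $1-\alpha$ under any prior. Now (12) and $\log R\sim\log L^*$ complete the proof. ∎

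### A.5 Proof of Theorem 4

Both parts use $R$ from (13), and $c,D,b,\sigma_i$ from Section A.3.

**Part (a).** Draw $e$ uniformly from $\{-1,1\}^D$, and put $\theta=\frac12+c\sum_{l\le D}e_l\sigma_l$. This lies in $[0,1]$ for large $R$. The *centers* of stage $i$ are the points $\frac12+c\sum_{l<i}e'_l\sigma_l$, over all signs $e'$. The *true center* is the one with $e'=e$. The design stops at the first stage where $V_i$ is within $\sigma_i/c^2$ of a center.

The true center is at distance $c\sigma_i(1+O(R^{-2}))$ from $\theta$. Given $\theta$, it is hit independently at each stage with probability $(2+o(1))\varphi(c)/c^2\ge1/R$. Every other center is at distance at least $cR^2\sigma_i$ from $\theta$, and none is hit on the event (10). So with probability $1-o(1)$, the game stops at a true center.

Let $\theta'$ be obtained by flipping $e_\tau$, so that $|\theta-\theta'|=2c\sigma_\tau$. The log-likelihood ratio of $\theta'$ to $\theta$ is $O(1/c)$ at stage $\tau$. The earlier stages contribute $o(1)$, as in (11). For a fixed transcript, the flip is an involution that preserves the prior on $e$. Therefore $(\theta',\mathcal T)$ and $(\theta,\mathcal T)$ are within total variation $o(1)$. The law of the history given $\mathcal T$ does not depend on $e$.

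An honest interval thus contains both points with probability at least $1-2\alpha-o(1)$. In that case $\sqrt N|C|\ge2c$. The supremum over $\theta$ is at least the average over $e$. ∎

**Part (b).** Use the words, ranks and bits of Section A.4, with a single group of $d=D$ stages. Now $M\le2b^D=T^{o(1)}$. Replace the digits by *shares* $y_1,\dots,y_M$ and $y'_1,\dots,y'_M$ in $\{0,\dots,R-1\}$, with
$$\zeta_v=\big(y_{r(v)}+y'_{r'(v)}\big)\bmod R.$$
Under the reference prior, $\theta$ and the shares are independent and uniform. Define $\Pi_t$ through the bits as before. Arms $4,\dots,K$ have reward zero.

We store the shares by Shamir's scheme [16]. Fix a prime $p>T^3$. For each $r\le M$, draw a polynomial $f_r$ over $\mathbb F_p$ of degree less than $r$, with $f_r(0)=y_r$ and independent uniform other coefficients. A reward of arm 2 is the image of $(x,f_1(x),\dots,f_M(x))$ under a fixed injection into $[-1,1]$, where $x$ is uniform on $\mathbb F_p\setminus\{0\}$. Arm 3 stores the $y'_r$ in the same way.

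At word $v$, the design brings the total numbers of pulls of arms 2 and 3 up to $r(v)$ and $r'(v)$. With probability $1-O(M^2/p)$, the sampled points $x$ of each arm are distinct. Interpolation then recovers $\zeta_v$, and the design stops if $\zeta_v=0$. It also stops if a point repeats.

For $r>n$, the values of $f_r$ at $n$ distinct nonzero points are uniform and independent of $y_r$, because the Vandermonde matrix has full rank. So if $v$ is the last word visited, the law of the observed rewards depends on the shares only through $y_1,\dots,y_{r(v)}$ and $y'_1,\dots,y'_{r'(v)}$. By (14), the conditional law of these shares depends only on the transcript, as in Section A.4.

The design therefore imitates $\mathbb P_*$ and every $\mathbb P_t$, and (12) holds under the reference prior. Under that prior, the distributions of the other arms are independent of $\theta$. Some fixed choice of them therefore attains the bound. ∎

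## B Limitations

Coverage holds in finite samples, but the improvement in length is asymptotic. The constants in (2) were chosen to keep the proofs short. We report no experiments and do not claim that (1) is shorter than a tuned confidence sequence at practical horizons.

The sharp constants concern Gaussian arms with known variance. For a bounded target arm, (1) uses the range of the rewards and does not adapt to their variance.

The lower bound for known designs needs four arms. For $K=2$ and $K=3$, Theorems 1 and 2 hold, but we do not claim that they are sharp. The lower bounds also use specially constructed designs, so they do not rule out shorter intervals for a particular algorithm.
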